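# A Logarithmic Asymmetry Threshold for Class-Mean Students with Learned Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-mean student imitates a probabilistic classifier by embedding the examples, averaging the embeddings of each class, and converting Bregman divergences to these averages into probabilities. We ask what the divergence must look like for this to work. The teacher has $k$ classes on a finite dataset, and the embedding, its dimension and the divergence may all be fitted to it. The answer is governed by the asymmetry of the divergence, the largest ratio $\mathsf d(u,v)/\mathsf d(v,u)$ over the embedding space. For asymmetry $o(\log k/\log\log k)$, we construct teachers carrying $(1-o(1))\log k$ nats, of which every student keeps at most $o(1)$. The asymmetry required for vanishing worst-case KL error lies between $(1-o(1))\log k$ and $(2+o(1))\log k$. It equals $(1+o(1))\log k$ if measured only on the convex hull of the embedded data. Finally, any softmax head whose probabilities are at least $k^{-O(1)}$ is matched in KL error, up to any fixed tolerance, by a class-mean student of asymmetry $O(\log k)$ on the same features.

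## 1 INTRODUCTION

Representing a class by the mean of its embedded examples is the basis of nearest-class-mean classifiers (Mensink et al., 2012) and Prototypical Networks (Snell et al., 2017). Law et al. (2019) extended the idea to soft labels. Their method, DRPR, learns an embedding in which Bregman soft clustering around the class means reproduces the probabilities of a teacher. They bound the error of the learned student by the best achievable error plus an estimation term of order $n^{-1/2}$, where $n$ is the sample size.

That bound leaves open whether the best achievable error is small. A large network does not settle the matter, because the prototypes are determined by the embedding and cannot be fitted separately. The remaining design choice is the divergence. DRPR admits a wide family of Bregman divergences, and later work learns the divergence from data. We study which divergences allow class means to hold the knowledge of a probabilistic model.

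**Approach:** We remove every restriction on the embedding and its dimension, and let the student choose its divergence after seeing the teacher. The only constraint is the asymmetry bound $\mathsf d(u,v)\le\kappa\,\mathsf d(v,u)$. Squared Euclidean and Mahalanobis distances have $\kappa=1$. We then bound the worst-case error as a function of $\kappa$ and $k$.

**Contributions:** (1) For $\kappa=o(\log k/\log\log k)$, there are teachers on which all such students lose almost everything. This holds even with learned class biases. (2) The threshold for vanishing worst-case error has order $\log k$. We locate it within a factor of two, and with the exact leading constant when asymmetry is measured on the convex hull of the data. (3) A softmax head can be replaced by a class-mean student on the same features, with almost no increase in error. The asymmetry needed is logarithmic in $k$, in the inverse tolerance, and in the inverse of the head's smallest probability.

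## 2 CLASS-MEAN STUDENTS WITH A LEARNED DIVERGENCE

Section 2.1 defines the students and Section 2.2 states the results, which are proved in Appendix A. Logarithms are natural unless a base is shown.

### 2.1 THE FAMILY OF STUDENTS

**Teacher:** Let $\mathcal X$ be a finite set with positive probability weights $\nu$. None of our bounds depends on its size. A teacher assigns to each $x\in\mathcal X$ a probability vector $y(x)$ on $k\ge2$ classes. Its priors $\pi_c=\mathbb E_\nu y_c$ are assumed positive. The average of a function $g$ over class $c$ is $\mathbb E_c g=\mathbb E_\nu[y_cg]/\pi_c$.

**Student:** A *generator* is a differentiable, strictly convex function $\Phi$ on an open convex subset of $\mathbb R^d$. Its divergence is

$$\mathsf d(u,v)=\Phi(u)-\Phi(v)-\langle\nabla\Phi(v),u-v\rangle.$$

A *class-mean student* consists of a generator and a map $f$ from $\mathcal X$ into its domain. As in DRPR, it predicts

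$$\psi_c(x)=\frac{\pi_c\,e^{-\mathsf d(f(x),\mu_c)}}{\sum_b\pi_b\,e^{-\mathsf d(f(x),\mu_b)}},\qquad \mu_c=\mathbb E_cf. \tag{1}$$

A temperature can be absorbed into $\Phi$.

**Error and retained information:** For any predictor $q$, put

$$\Delta(q)=\mathbb E_\nu\,\mathsf{KL}(y\,\|\,q),\qquad J(q)=\sum_c\pi_c\,\mathbb E_c\log\frac{q_c}{\pi_c}.$$

The teacher carries $I=J(y)\le\log k$ nats, the mutual information between example and label. Since $\Delta(q)=I-J(q)$, we call $J(q)$ the information that $q$ keeps. A constant embedding has $J=0$.

**Asymmetry:** The asymmetry of $\Phi$ on a set $K$ is the least $\kappa\ge1$ such that $\mathsf d(u,v)\le\kappa\,\mathsf d(v,u)$ for all $u,v\in K$. When no set is named, $\Phi$ is defined on all of $\mathbb R^d$ and $K=\mathbb R^d$. This convention excludes no Legendre generator of finite asymmetry (Appendix B). The *hull asymmetry* of a student is its asymmetry on the convex hull of $f(\mathcal X)$.

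**Worst-case error:** Define

$$\mathcal E_k(\kappa)=\sup_{k\text{-class teachers}}\ \ \inf_{d,\,f,\,\Phi\text{ of asymmetry}\le\kappa}\Delta(\psi).$$

Define $\mathcal E^{\rm hull}_k(\kappa)$ in the same way using hull asymmetry. Then $\mathcal E^{\rm hull}_k(\kappa)\le\mathcal E_k(\kappa)\le\log k$.

### 2.2 THE THRESHOLD

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For $k\ge16$ and $\kappa\ge1$,*

$$\mathcal E_k(\kappa)\ge\log k-C\sqrt{\kappa\log k\,\log\log k}.$$

*(b) If $0<\gamma\le1$, $\kappa\ge1$ and $(1+\gamma)(1+\kappa)\le\log(k-1)$, then*

$$\mathcal E_k(\kappa)\ge\mathcal E_k^{\rm hull}(\kappa)\ge\gamma^4/384.$$

*(c) For $0<\varepsilon\le1/4$,*

$$\mathcal E_k\big(2\log k+4\log\tfrac1\varepsilon+3\big)\le6\varepsilon,\qquad \mathcal E^{\rm hull}_k\big(\log k+2\log\tfrac1\varepsilon+4\big)\le6\varepsilon.$$

By (a), asymmetry $o(\log k/\log\log k)$ gives the same worst-case error, to leading order, as ignoring the input. By (c), asymmetry $3\log k$ gives an error that is polynomially small in $k$. Parts (b) and (c) place the threshold for hull asymmetry at $(1+o(1))\log k$.

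**The hard teachers:** Fix integers $\ell,L\ge1$. Let $\mathcal U$ be the space of arrays $(u_{i,r})$ over $\mathbb F_2$ with $1\le i\le\ell$ and $0\le r<2L$. Let $\mathcal V$ be the space of arrays $(v_{i,j,z})$ over $\mathbb F_2$ with $1\le i,j\le\ell$ and $L\le z<2L$. Define a bilinear map $B:\mathcal U\times\mathcal U\to\mathcal V$ by

$$B(u,u')_{i,j,z}=\sum_{r+s=z}u_{i,r}\,u'_{j,s}.$$

Both examples and classes are indexed by $\mathcal Z=\mathcal U\times\mathcal V$, so $k=2^{\ell(\ell+2)L}$. Let $A$ be the $k\times k$ matrix of the operator

$$(Ag)(u',v')=\mathbb E_{u\in\mathcal U}\ g\big(u,\ v'+B(u,u')\big). \tag{2}$$

Every row and column of $A$ has $4^{\ell L}$ nonzero entries, each equal to $4^{-\ell L}$. With $\nu$ uniform and $0\le\eta\le1$, define

$$y_c(x)=\eta\,\mathbf 1[x=c]+(1-\eta)A_{cx}. \tag{3}$$

The priors are uniform. This teacher mixes a hard label with a soft label, as is common in distillation (Hinton et al., 2015).

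**Theorem 2.** *Let $\kappa\ge1$ and $\lambda=\kappa(1+\kappa)\,\ell^2L\,e^{-L/(2+2\kappa)}$. Suppose that $4\lambda\le\eta\le1$. The teacher (3) carries*

$$I\ge(\ell^2L-1)\log2=\frac{\ell}{\ell+2}\log k-\log2$$

*nats. Every class-mean student of asymmetry at most $\kappa$, in any dimension, satisfies*

$$J(\psi)\le(\eta+4\lambda)\log k.$$

*This remains true if the weights $\pi_c$ in (1) are replaced by arbitrary positive numbers.*

For comparison, the predictor $q_c(x)=\frac12\mathbf 1[x=c]+\frac1{2k}$ knows nothing about $A$ and keeps at least $\eta\log k-\log2$ nats. When $\lambda\log k$ is small, the soft labels are therefore worth at most about one further bit to the student.

The two ingredients of (3) are individually easy. For $\eta\in\{0,1\}$, the squared Euclidean student with $f(x)=te_x$ has error tending to zero as $t\to\infty$.

**Replacing a softmax head:** The upper bounds come from a construction that leaves the embedding unchanged.

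**Theorem 3.** *Fix a teacher and a map $f:\mathcal X\to\mathbb R^d$. Let $q_c(x)\propto\exp(\langle w_c,f(x)\rangle+b_c)$ be a softmax head such that $q_c(x)\ge\beta\max(\pi_c,1/k)$ for all $x,c$, where $\beta>0$. Let $0<\varepsilon\le1$ and $W=\log\frac{k}{\beta\varepsilon}$. There is a generator on $\mathbb R^d$ of asymmetry at most $2W+3$ whose class-mean student on the same $f$ satisfies*

$$\Delta(\psi)\le\Delta(q)+2\varepsilon.$$

*If the points $f(x)$, $x\in\mathcal X$, are affinely independent, its hull asymmetry is at most $W+4$.*

This generator depends on $\nu$, $f$ and the head. It is smooth and strongly convex. We do not claim that it comes from an exponential family, which the prediction rule (1) does not require.

## 3 RELATED WORK

**Class-mean models:** Rule (1) is the assignment step of Bregman soft clustering (Banerjee et al., 2005), with centres computed from the teacher. The closest work is that of Law et al. (2019), whose theorem controls estimation error for the squared Euclidean distance. Cao et al. (2020) analyze the effect of the number of support examples, and Allen et al. (2019) add capacity through several prototypes per class. Siahkamari et al. (2020) and Cilingir et al. (2020) learn Bregman divergences. We know of no published lower bound on the approximation error of (1) that lets the divergence adapt to the teacher.

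**Limits of distillation:** The softmax bottleneck (Yang et al., 2018) and the width bound of Sarkar & Deka (2026) concern students with too few dimensions. The obstruction in Theorem 2 persists in every dimension.

**Asymmetry:** The number $1/\kappa$ is the symmetry coefficient of Bauschke et al. (2017). Nilsson & Giselsson (2025) study it for powers of the Euclidean norm. Asymmetry also governs the near-neighbor lower bounds of Abdullah & Venkatasubramanian (2015).

**Expansion in Banach spaces:** Operators that contract vector-valued functions in every uniformly convex space underlie the super-expanders of Lafforgue (2008) and Mendel & Naor (2014). The operator (2) is an averaging operator of Heisenberg type. The strategy of averaging one bit at a time, while a commutator supplies a sign, is adapted from Oppenheim (2023); see also Austin et al. (2013) and de Laat & de la Salle (2023). What we add is a version for convex functions that need be neither homogeneous nor even, with contraction $1-1/(2+2\kappa)$ per bit. This dependence on $\kappa$ brings the lower bound within a factor $\log\log k$ of the threshold.

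**Variational bounds:** The proof of Theorem 3 uses the variational form of the KL divergence of Nguyen et al. (2010), with the exponential replaced by a function of bounded asymmetry.

## 4 TWO WORKED CASES

### 4.1 A SHARED BACKGROUND

The following teacher shows why the scale is $\log k$. Let $n=k-1$ and $0<p\le1/2$. Examples and classes are indexed by $\{0,\dots,n\}$. The nonzero values of $P(x,c)=\nu(x)y_c(x)$ are

$$P(0,0)=\frac12,\qquad P(0,i)=\frac{1-p}{2n},\qquad P(i,i)=\frac p{2n}\qquad(1\le i\le n).$$

Class $0$ is pure background, and class $i$ is background plus one distinctive example. Fitting the background asks for $\mathsf d(\mu_0,\mu_i)\approx p$. Recognizing the distinctive example asks for $\mathsf d(\mu_i,\mu_0)\gtrsim p\log n$.

**Proposition 4.** *For this teacher and every $0\le\alpha\le1/4$, a student of hull asymmetry at most $\kappa$ has*

$$\Delta(\psi)\ge\alpha\Big(\frac{p\log n}{1+\kappa}-p-p^2\Big)-6\alpha^2.$$

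*Proof.* Put

$$R_i(x)=\log\frac{\psi_0(x)/\pi_0}{\psi_i(x)/\pi_i}=\mathsf d(f(x),\mu_i)-\mathsf d(f(x),\mu_0).$$

This is affine in $f(x)$. Averaging over classes $0$ and $i$ gives

$$R_i(0)=\mathsf d(\mu_0,\mu_i)\ge0,\qquad(1-p)R_i(0)+pR_i(i)=-\mathsf d(\mu_i,\mu_0)\ge-\kappa R_i(0).$$

Hence $R_i(0)+\frac p{1+\kappa}R_i(i)\ge0$.

Form a distribution $Q$ from $P$ as follows. For each $i\ge1$, move mass $\alpha/n$ from $(0,i)$ to $(0,0)$, and move mass $\frac{\alpha p}{n(1+\kappa)}$ from $(i,i)$ to $(i,0)$. The marginal of $Q$ on examples is still $\nu$. The preceding inequality and Gibbs' inequality give

$$J(\psi)\le\sum_{x,c}Q(x,c)\log\frac{\psi_c(x)}{\pi_c}\le\sum_{x,c}Q(x,c)\log\frac{Q(x,c)}{\nu(x)\pi_c}.$$

With $P$ in place of $Q$, the last sum equals $I$. On passing from $P$ to $Q$, the terms with $x=0$ increase by

$$\sum_cQ(0,c)\log\frac{Q(0,c)}{P(0,c)}-\alpha\log(1-p)\le2\alpha^2+\frac{2\alpha^2}{1-p}+\alpha(p+p^2),$$

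where we used $\log t\le t-1$ and $-\log(1-p)\le p+p^2$.

For $x=i\ge1$, the fraction of mass moved is $\omega=2\alpha/(1+\kappa)$. After division by $\nu(i)$, the contribution changes from $\log(2n)$ to

$$\omega\log(2\omega)+(1-\omega)\log\big(2n(1-\omega)\big)\le\log(2n)-\omega\log n.$$

These examples have total weight $p/2$. Adding the changes and using $p\le1/2$ proves the claim. $\square$

### 4.2 SPARSE TEACHERS

**Corollary 5.** *Suppose that the priors are uniform and each $y(x)$ has at most $s$ nonzero entries. For $0<\varepsilon\le1/4$, there is a class-mean student with error at most $5\varepsilon$, asymmetry at most $2\log(3k/\varepsilon^2)+3$, and dimension $O(s^2\varepsilon^{-2}\log^3(k/\varepsilon))$.*

*Proof.* Let $T=\log(1+k/\varepsilon)$. By Hoeffding's inequality for random sign vectors, the stated dimension contains unit vectors $w_1,\dots,w_k$ with $|\langle w_b,w_c\rangle|\le\varepsilon/(sT)$ for $b\ne c$. Put

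$$f(x)=\sum_c\log\big(1+ky_c(x)/\varepsilon\big)\,w_c.$$

Then $\langle w_c,f(x)\rangle$ is within $\varepsilon$ of $\log(1+ky_c(x)/\varepsilon)$. The softmax head with these logits satisfies $q_c\ge e^{-2\varepsilon}(y_c+\varepsilon/k)/(1+\varepsilon)$. Thus $\Delta(q)\le3\varepsilon$, and Theorem 3 applies with $\beta=\varepsilon/3$. $\square$

The teachers (3) have $s\le k^{2/(\ell+2)}+1$. Let $\ell\to\infty$ and $\varepsilon=1/\log k$. The hard teachers of Theorem 2 are then fitted with error $o(1)$, in dimension $k^{o(1)}$, once asymmetry $(2+o(1))\log k$ is allowed.

## 5 CONCLUSION

Class-mean students need asymmetry of order $\log k$ to approximate all $k$-class teachers with vanishing error, even if the divergence is learned, and this order suffices. At asymmetry $o(\log k/\log\log k)$, no embedding or dimension prevents an almost total loss in the worst case.

Two gaps remain. We do not know whether almost total loss extends to all $\kappa=o(\log k)$. For asymmetry on the whole space, we only place the threshold constant in $[1,2]$. Our results concern approximation error and make no claim about optimization or sampling.

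## REFERENCES

- A. Abdullah, S. Venkatasubramanian. A directed isoperimetric inequality with application to Bregman near neighbor lower bounds. STOC, 2015.
- K. Allen, E. Shelhamer, H. Shin, J. Tenenbaum. Infinite mixture prototypes for few-shot learning. ICML, 2019.
- T. Austin, A. Naor, R. Tessera. Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. Groups Geom. Dyn., 2013.
- A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. JMLR, 2005.
- H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.
- T. Cao, M. Law, S. Fidler. A theoretical analysis of the number of shots in few-shot learning. ICLR, 2020.
- K. Cilingir, R. Manzelli, B. Kulis. Deep divergence learning. ICML, 2020.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
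- T. de Laat, M. de la Salle. Actions of higher rank groups on uniformly convex Banach spaces. arXiv:2303.01405, 2023.
- V. Lafforgue. Un renforcement de la propriété (T). Duke Math. J., 2008.
- M. Law, J. Snell, A. Farahmand, R. Urtasun, R. Zemel. Dimensionality reduction for representing the knowledge of probabilistic models. ICLR, 2019.
- M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS, 2014.
- T. Mensink, J. Verbeek, F. Perronnin, G. Csurka. Metric learning for large scale image classification. ECCV, 2012.
- X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.
- M. Nilsson, P. Giselsson. The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296, 2025.
- I. Oppenheim. Banach property (T) for $\mathrm{SL}_n(\mathbb Z)$ and its applications. Invent. Math., 2023.
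- N. Sarkar, D. J. Deka. Geometric limits of knowledge distillation. arXiv:2604.04037, 2026.
- A. Siahkamari, X. Xia, V. Saligrama, D. Castañón, B. Kulis. Learning to approximate a Bregman divergence. NeurIPS, 2020.
- J. Snell, K. Swersky, R. Zemel. Prototypical networks for few-shot learning. NeurIPS, 2017.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck. ICLR, 2018.

## A THEORETICAL ANALYSIS

We prove the three theorems first, using tools established in Sections A.1 and A.2. A generator on $\mathbb R^d$ is *normalized* if $\Phi(0)=0$ and $\nabla\Phi(0)=0$, which implies $\Phi\ge0$. Subtracting an affine function normalizes a generator without changing its divergence.

*Proof of Theorem 1.* **Part (a).** Splitting a class into proportional copies changes neither $I$ nor the error of any student, because the copies have the same mean. Hence $\mathcal E_k(\kappa)$ is nondecreasing in $k$.

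Let $N=\log_2k$ and $L=\lceil12(1+\kappa)\log N\rceil$. If $3L>N$, the claimed lower bound is negative for a sufficiently large absolute $C$. Otherwise, let $\ell\ge1$ be maximal with $\ell(\ell+2)L\le N$. Maximality gives $(\ell+2)^2L>N$, so

$$\ell^2L\ge N-4\sqrt{NL}.$$

Since $1+\kappa\le N$ and $\ell^2L\le N$, we have $\lambda\le N^3N^{-6}=N^{-3}$. Apply Theorem 2 with $\eta=4\lambda$. It gives a teacher with at most $k$ classes for which

$$I\ge(N-4\sqrt{NL}-1)\log2,\qquad J(\psi)\le8N^{-2}$$

for every student of asymmetry at most $\kappa$. As $L=O(\kappa\log\log k)$, this proves (a). It also shows that when $\kappa=o(\log k/\log\log k)$, students keep at most $o(1)$ out of $(1-o(1))\log k$ nats.

**Part (b).** Take $p=\gamma/2$ and $\alpha=\gamma^2/48$ in Proposition 4. The error is at least $\alpha\gamma^2/4-6\alpha^2=\gamma^4/384$.

**Part (c).** Choose affinely independent points $f(x)$. Every positive predictor is then a softmax head on $f$. Take

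$$q_c=(1-2\varepsilon)y_c+\varepsilon(\pi_c+1/k).$$

Then $\Delta(q)\le-\log(1-2\varepsilon)\le4\varepsilon$. Theorem 3 with $\beta=\varepsilon$ gives both bounds. $\square$

*Proof of Theorem 2.* Each $y(x)$ has at most $2\cdot4^{\ell L}$ nonzero entries, which gives the bound on $I$.

Throughout this proof, $\mathbb E$ is the uniform average over $\mathcal Z$. Translate $f$ and $\Phi$ so that $\mathbb Ef=0$, and normalize $\Phi$. As a function on $\mathcal Z$, the centres are

$$\mu=\eta f+(1-\eta)Af.$$

**The soft part of the centres is small.** Put $\xi=2\lambda/\eta\le1/2$ and $H=Af/\xi$. Both $\mu$ and $H$ have mean zero, since $A$ is doubly stochastic. Applying $A$ to the formula for $\mu$ and rearranging gives

$$H=\frac12\cdot\frac{A\mu}{\lambda}+\frac{(1-\eta)\lambda}{\eta}\cdot\Big(-\frac{AH}{\lambda}\Big).$$

The second coefficient lies in $[0,1/2]$. Convexity, $\Phi(0)=0$ and Proposition 6 below yield

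$$\mathbb E\Phi(H)\le\tfrac12\mathbb E\Phi(\mu)+\tfrac12\mathbb E\Phi(H).$$

Therefore $\mathbb E\Phi(H)\le\mathbb E\Phi(\mu)$. The tangent inequality $\langle\nabla\Phi(\mu),H-\mu\rangle\le\Phi(H)-\Phi(\mu)$ now gives

$$\mathbb E\langle\nabla\Phi(\mu),H\rangle\le S,\qquad\text{where } S=\mathbb E\langle\nabla\Phi(\mu),\mu\rangle\ge0.$$

Let $S_0=\frac1k\sum_c\langle\nabla\Phi(\mu_c),f(c)\rangle$. Since $\mu=\eta f+(1-\eta)\xi H$, we get $S\le\eta S_0+\xi S$. Thus

$$S\le\eta'S_0,\qquad\eta'=\frac{\eta}{1-\xi}\le\eta+4\lambda. \tag{4}$$

**Bounding the retained information.** For any positive weights in (1), the prediction has the form $\psi_c(x)\propto e^{s(x,c)}$ with

$$s(x,c)=\langle\nabla\Phi(\mu_c),f(x)\rangle+b_c.$$

Let $\bar b$ be the average of the $b_c$. Then

$$J(\psi)=S+\bar b-\frac1k\sum_x\log\Big(\frac1k\sum_ce^{s(x,c)}\Big).$$

Jensen's inequality and $\mathbb Ef=0$ give $J(\psi)\le S$. Keeping only the term $c=x$ in the inner sum gives $J(\psi)\le S-S_0+\log k$.

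If $\eta'\le1$, combine these two bounds with weights $1-\eta'$ and $\eta'$. By (4),

$$J(\psi)\le S-\eta'S_0+\eta'\log k\le(\eta+4\lambda)\log k.$$

If $\eta'>1$, the conclusion follows from $J(\psi)\le\log k$. $\square$

*Proof of Theorem 3.* We may assume that $f(\mathcal X)$ affinely spans $\mathbb R^d$. Otherwise, work in its affine hull and add a squared Euclidean norm in the orthogonal directions.

**The generator.** Put $t_-=\log\beta$ and $t_+=\log(k/\varepsilon)$. The hypothesis forces $\beta\le1$, so $W=t_+-t_-\ge\log2$. Define $h:\mathbb R\to\mathbb R$ by

$$h(t_-)=h'(t_-)=\beta,\qquad h''(t)=\beta\exp\big(\min\{|t-t_-|,W\}\big). \tag{5}$$

In particular, $h(t)=e^t$ on $[t_-,t_+]$.

Let $a(x)=-\log\sum_ce^{\langle w_c,f(x)\rangle+b_c}$. Let $\mathcal S$ be the set of functions $a+\langle w,f\rangle+b$ with $w\in\mathbb R^d$ and $b\in\mathbb R$. Set

$$G(w,b)=\mathbb E_\nu h\big(a+\langle w,f\rangle+b\big),\qquad\Phi(z)=G^*(z,1)=\max_{w,b}\{\langle w,z\rangle+b-G(w,b)\}.$$

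The Hessian of $G$ is bounded above and below by positive multiples of the identity. Hence $\Phi$ is a smooth, strongly convex generator on $\mathbb R^d$. By Lemma 8(i) and Appendix B, its asymmetry is at most $2W+3$.

**The predictions.** Let $s_c\in\mathcal S$ correspond to the maximizer for $z=\mu_c$. Equivalently, $s_c$ maximizes $\mathbb E_cs-\mathbb E_\nu h(s)$ over $\mathcal S$. Put

$$M_c=\mathbb E_\nu h(s_c)-1,\qquad r_c=s_c-M_c.$$

The tangent plane of $\Phi$ at $\mu_c$ takes the value $r_c(x)-a(x)-1$ at $f(x)$. Therefore $\psi_c(x)\propto\pi_ce^{r_c(x)}$, and

$$J(\psi)=\sum_c\pi_c\mathbb E_cr_c-\mathbb E_\nu\log\sum_c\pi_ce^{r_c}. \tag{6}$$

**Lower bounding the first term.** Let $\tilde\pi_c=\max(\pi_c,\varepsilon/k)$. The function $\log(q_c/\tilde\pi_c)$ belongs to $\mathcal S$ and takes values in $[t_-,t_+]$. By optimality of $s_c$,

$$\mathbb E_cr_c\ge\mathbb E_c\log\frac{q_c}{\tilde\pi_c}+1-\frac{\mathbb E_\nu q_c}{\tilde\pi_c}.$$

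Multiply by $\pi_c$ and sum. Since $\pi_c\le\tilde\pi_c$ and $\sum_c\pi_c\log(\tilde\pi_c/\pi_c)\le\sum_c(\tilde\pi_c-\pi_c)\le\varepsilon$, we obtain

$$\sum_c\pi_c\mathbb E_cr_c\ge J(q)-\varepsilon. \tag{7}$$

**Upper bounding the second term.** Optimality in $b$ gives $\mathbb E_\nu h'(s_c)=1$. Put $u_c=(s_c-t_+)_+$. By Lemma 8(ii),

$$M_c=\mathbb E_\nu[h(s_c)-h'(s_c)]\ge\tfrac12e^{t_+}\mathbb E_\nu u_c^2\ge0.$$

If $M_c>0$, then $(r_c-t_+)_+=(u_c-M_c)_+\le u_c^2/(4M_c)$. If $M_c=0$, then $u_c=0$. In both cases,

$$\mathbb E_\nu(r_c-t_+)_+\le\tfrac12e^{-t_+}=\frac{\varepsilon}{2k}.$$

Lemma 8(iii) gives $\mathbb E_\nu e^{\min(r_c,t_+)}\le\mathbb E_\nu h(s_c)/(1+M_c)=1$. Using Jensen's inequality,

$$\mathbb E_\nu\log\sum_c\pi_ce^{r_c}\le\mathbb E_\nu\log\sum_c\pi_ce^{\min(r_c,t_+)}+\sum_c\mathbb E_\nu(r_c-t_+)_+\le\frac\varepsilon2.$$

Together with (6) and (7), this gives $J(\psi)\ge J(q)-2\varepsilon$, which is the claimed error bound.

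**Hull asymmetry.** If the points $f(x)$ are affinely independent, then $\mathcal S$ contains every function on $\mathcal X$. Whenever $\sum_xp_x=1$, we then have

$$\Phi\Big(\sum_xp_xf(x)\Big)=\sum_x\nu(x)\,h^*\Big(\frac{p_x}{\nu(x)}\Big)-\sum_xp_xa(x).$$

On the convex hull, all arguments of $h^*$ are nonnegative. The asymmetry of $h^*$ on $[0,\infty)$ equals that of $h$ on $\{h'\ge0\}$. By Lemma 8(i), it is at most $W+4$. $\square$

### A.1 A DIMENSION-FREE CONTRACTION

In this section $\Phi$ is a normalized generator on $\mathbb R^d$ of asymmetry at most $\kappa$. We write $\theta=1-1/(2+2\kappa)$.

**Proposition 6.** *If $g:\mathcal Z\to\mathbb R^d$ has mean zero and $|t|\le1/\lambda$, then $\mathbb E\Phi(tAg)\le\mathbb E\Phi(g)$.*

*Proof.* **Decomposition.** List the $m=\ell^2L$ coordinates $(i,j,z)$ of $\mathcal V$ in an order for which $z$ is nondecreasing. Let $\bar g_p$ be the average of $g$ over the first $p$ of these coordinates, and put $g_p=\bar g_{p-1}-\bar g_p$. Then $g_p$ does not depend on the first $p-1$ coordinates, and it changes sign when the $p$-th is flipped. The function $\bar g_m$ depends only on $u$, so $A\bar g_m=\mathbb Eg=0$. Hence $Ag=\sum_{p=1}^mAg_p$.

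**Averaging one bit.** Fix $p$, and let $(i,j,z)$ be the $p$-th coordinate. For independent uniform $u,u',v'$, define

$$F_0(u,u',v')=g_p\big(u,v'+B(u,u')\big).$$

Let $F_r$ be the average of $F_0$ over $u_{i,0},\dots,u_{i,r-1}$.

Fix $0\le r<L$. Let $u^\circ$ be $u$ with $u_{i,0},\dots,u_{i,r}$ set to zero. Let $U$ and $V$ be the values of $F_r$ at $u_{i,r}=0$ and $u_{i,r}=1$. They are functions of $(u^\circ,u',v')$, and $F_{r+1}=(U+V)/2$.

We claim that the law of $(U,V)$ is unchanged by a sign change of either component. Flipping $v'_{i,j,z}$ changes both signs. To change only one, let $e\in\mathcal U$ be the basis vector at position $(j,z-r)$, and apply the bijection

$$(u^\circ,u',v')\longmapsto\big(u^\circ,\ u'+e,\ v'+B(u^\circ,e)\big).$$

Over $\mathbb F_2$, this adds $B(u-u^\circ,e)$ to the second argument of $g_p$. That array is supported on coordinates $(i,j,z')$ with $z'\le z$, and its entry at $(i,j,z)$ is $u_{i,r}$. The function $g_p$ ignores the coordinates with $z'<z$, so $F_0$ is multiplied by $(-1)^{u_{i,r}}$. The bijection does not involve the averaged bits, and it therefore sends $(U,V)$ to $(U,-V)$. This proves the claim.

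Lemma 7(i) now gives $\mathbb E\Phi(sF_{r+1})\le\mathbb E\Phi(\theta sF_r)$ for every real $s$. The function $Ag_p$ is a further average of $F_L$, and $F_0$ has the same law as $g_p$. By Jensen's inequality and iteration,

$$\mathbb E\Phi(sAg_p)\le\mathbb E\Phi(\theta^Ls\,g_p). \tag{8}$$

**Summing the pieces.** The function $g_p$ is half the difference between $\bar g_{p-1}$ and its flip in the $p$-th coordinate. For $|s|\le1/(\kappa(1+\kappa))$, convexity, Lemma 7(ii) and Jensen's inequality give

$$\mathbb E\Phi(sg_p)\le\tfrac12\mathbb E\Phi(s\bar g_{p-1})+\tfrac12\mathbb E\Phi(-s\bar g_{p-1})\le\mathbb E\Phi(\bar g_{p-1})\le\mathbb E\Phi(g). \tag{9}$$

If $|t|\le1/\lambda$, then $|t|m\theta^L\le1/(\kappa(1+\kappa))$. By convexity, (8) and (9),

$$\mathbb E\Phi(tAg)\le\frac1m\sum_p\mathbb E\Phi(tmAg_p)\le\frac1m\sum_p\mathbb E\Phi(tm\theta^Lg_p)\le\mathbb E\Phi(g).\qquad\square$$

**Lemma 7.** *(i) Let $(U,V)$ be a finitely supported pair of random vectors whose law is unchanged by a sign change of either component. Then*

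$$\mathbb E\Phi\Big(\frac{U+V}2\Big)\le\tfrac12\mathbb E\Phi(\theta U)+\tfrac12\mathbb E\Phi(\theta V).$$

*(ii) For $z\in\mathbb R^d$ and $|s|\le1/(\kappa(1+\kappa))$, we have $\Phi(sz)\le\Phi(z)$.*

*Proof.* The asymmetry bound implies

$$\langle\nabla\Phi(a)-\nabla\Phi(b),a-b\rangle=\mathsf d(a,b)+\mathsf d(b,a)\le(1+\kappa)\,\mathsf d(a,b). \tag{10}$$

(i) Apply (10) with $b=(U+V)/2$, first for $a=U$ and then for $a=V$. Adding the results gives

$$\Phi\Big(\frac{U+V}2\Big)\le\frac{\Phi(U)+\Phi(V)}2-\frac{\langle\nabla\Phi(U)-\nabla\Phi(V),U-V\rangle}{4(1+\kappa)}.$$

By the sign symmetries, $\langle\nabla\Phi(U),V\rangle$ and $\langle\nabla\Phi(V),U\rangle$ have mean zero. The remaining terms are bounded by the tangent inequality

$$\Phi(U)-(1-\theta)\langle\nabla\Phi(U),U\rangle\le\Phi(\theta U)$$

and its counterpart for $V$.

(ii) Taking $b=0$ in (10) gives $\Phi(a)\le\langle\nabla\Phi(a),a\rangle\le(1+\kappa)\Phi(a)$. Let $\sigma=1/(\kappa(1+\kappa))$ and $z'=-\sigma z$. Then

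$$\mathsf d(z,z')=\Phi(z)-\Phi(z')+(1+1/\sigma)\langle\nabla\Phi(z'),z'\rangle\ge\Phi(z)+\kappa(1+\kappa)\Phi(z'),$$

$$\mathsf d(z',z)=\Phi(z')-\Phi(z)+(1+\sigma)\langle\nabla\Phi(z),z\rangle\le\Phi(z')+(\kappa+1/\kappa)\Phi(z).$$

Substituting into $\mathsf d(z,z')\le\kappa\,\mathsf d(z',z)$ gives $\Phi(z')\le\Phi(z)$. Convexity extends this bound to the segment $[z',z]$, which contains $sz$. $\square$

### A.2 AN EXPONENTIAL WITH BOUNDED ASYMMETRY

**Lemma 8.** *The function $h$ in (5) has the following properties.*

*(i) Its asymmetry is at most $2W+3$ on $\mathbb R$, and at most $W+4$ on $\{h'\ge0\}$.*

*(ii) For all $t$, $\ h(t)-h'(t)\ge\frac12e^{t_+}(t-t_+)_+^2$.*

*(iii) For all $t$ and all $M\ge0$, $\ e^{\min(t-M,\,t_+)}\le h(t)/(1+M)$.*

*Proof.* (i) Consider an interval on which $h''$ equals its maximum $e^{t_+}$ outside a set of length at most $D$. We show that the asymmetry on it is at most $D+3$. This suffices, because we can take $D=2W$ on $\mathbb R$, and $D=W+\log2$ on $\{h'\ge0\}=[t_--\log2,\infty)$.

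Let $a<b$ lie in the interval, and put $\delta=b-a$. Let $T$ have density proportional to $h''$ on $[a,b]$. Since

$$\mathsf d(a,b)=\int_a^b(t-a)h''(t)\,dt,\qquad\mathsf d(b,a)=\int_a^b(b-t)h''(t)\,dt,$$

it is enough to bound both $\mathbb E(T-a)$ and $\mathbb E(b-T)$ below by $\delta/(D+4)$.

Suppose $\delta\le D+2$. As $\log h''$ is $1$-Lipschitz, each of $T-a$ and $b-T$ has a nondecreasing density relative to the standard exponential law conditioned on $[0,\delta]$. Their means are therefore at least

$$1-\frac{\delta}{e^\delta-1}\ge\frac{\delta}{\delta+2}\ge\frac{\delta}{D+4}.$$

Suppose $\delta>D+2$. The density of $T$ is then at most $1/(\delta-D)$. Both means are at least $(\delta-D)/2\ge\delta/(D+2)$.

(ii) and (iii). For $t\le t_-$ we have $h''(t)\ge e^t$, so $h(t)\ge e^t\ge h'(t)$. On $[t_-,t_+]$ these are equalities. Together with $e^{-M}\le1/(1+M)$, this proves both claims for $t\le t_+$.

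For $t=t_++u$ with $u>0$,

$$h(t)=e^{t_+}(1+u+u^2/2),\qquad h'(t)=e^{t_+}(1+u),$$

which gives (ii). For (iii), it suffices to check that $e^{\min(u-M,0)}\le(1+u)/(1+M)$. This is immediate when $u\ge M$. When $u<M$, it holds because $e^u/(1+u)$ is increasing on $[0,\infty)$. $\square$

## B AUXILIARY RESULTS

**Operations that preserve asymmetry bounds:** A Bregman divergence is linear in its generator and is unchanged by adding an affine function. Precomposing the generator with an affine map applies that map to both arguments of the divergence. The inequality $\mathsf d(u,v)\le\kappa\,\mathsf d(v,u)$ therefore survives nonnegative sums and affine precomposition, including restriction to an affine subspace.

If $G$ is smooth and strongly convex, then $\nabla G$ is a bijection and

$$\mathsf d_{G^*}(\nabla G(a),\nabla G(b))=\mathsf d_G(b,a).$$

Hence the bound also survives conjugation.

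**Domains:** A Legendre generator of finite asymmetry on its domain is defined on all of $\mathbb R^d$. To see this, translate an interior point to the origin and normalize. By (10), $\langle\nabla\Phi(z),z\rangle\le(1+\kappa)\Phi(z)$, so $t^{-1-\kappa}\Phi(tz)$ is nonincreasing for $t>0$. Thus $\Phi$ and its radial derivative stay bounded along any segment from the origin to a boundary point. The radial derivative of a Legendre function diverges along such a segment, so the domain has no boundary point.
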